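\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\title{Minimax Probabilistic Prediction under Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With additive noise and squared error loss, the causal function minimizes the worst-case risk over interventions on the covariates. We ask when the do-interventional distribution has this property as a probabilistic prediction, for every noise distribution, every hidden confounding and every set of values that interventions may assign. For any structural equation and any regular strictly proper scoring rule, we show that it does if and only if the realized scores at any two covariate values are ordered, in a direction that does not depend on the noise. We then determine when such a scoring rule exists, among those defined for all bounded densities with bounded support. Consider a scalar outcome and an analytic equation that is invertible in one noise coordinate and varies with the covariates in at least two independent directions. A suitable scoring rule exists exactly when the model preserves ranks and is ordered by dispersion on some outcome scale. In particular, none exists when location, scale and shape vary separately. For vector outcomes with invertible mechanisms that include all small affine perturbations of one mechanism, one exists exactly when the Jacobian determinants do not cross. Finally, for smooth invertible models, compact intervention ranges and unknown confounding, we give the minimax prediction for the logarithmic score. It reweights the causal density by means of a log-optimal portfolio of the Jacobians.
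\end{abstract}

\section{Introduction}
We consider predicting the distribution of an outcome $Y$ from covariates $X$ when the covariates may be intervened on at test time and are confounded with the outcome. A main argument for causal models in this setting is a minimax property. If $Y=\mu(X)+\eps_Y$ with centered noise, then $\mu$ minimizes the worst-case mean squared error over interventions on $X$. This is true for every square integrable noise, for every dependence between the noise and the covariates, and for every set of values that the interventions may assign; see \citet{Christiansen}.

This connection, and the related invariance principle of \citet{Peters}, underlie many methods for point prediction. \citet{Rojas}, \citet{Rothenhausler}, \citet{Gnecco} and \citet{Kuhne} establish worst-case optimality under various classes of shifts. For probabilistic prediction, \citet{Kook} extend anchor regression to transformation models, and \citet{DIV} identify and estimate the do-interventional distribution in nonlinear models with instruments. \citet{InvDIV} construct a predictive distribution whose mean and quantiles have invariant residuals in an additive outcome model. These works do not determine whether the do-interventional distribution is the best prediction in the worst case.

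The closest work is that of \citet{Henzi}, who define invariance and robustness of probabilistic predictions through proper scoring rules. They show that the do-interventional distribution is minimax if its risk is invariant under all interventions. They also show that, in a Gaussian location-scale model, no strictly proper scoring rule makes its risk invariant. The usual proof of the minimax property is therefore unavailable, and they turn to restricted interventions. Whether the property itself survives is left open.

We answer this question in three steps. First, Theorem~\ref{thm:order} gives a necessary and sufficient condition for any structural equation and any strictly proper scoring rule whose entropy is regular along mixtures. The realized scores at different covariate values must be ordered, but need not be equal. The logarithmic score and the continuous ranked probability score (CRPS) meet this condition in location-scale models. Robustness thus holds in the very model in which invariance is impossible.

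Second, we determine the models for which some regular scoring rule meets the condition, assuming that it is defined for all bounded densities with bounded support. Our main result, Theorem~\ref{thm:scalar}, treats a scalar outcome and an analytic equation that is invertible in one noise coordinate and varies with the covariates in at least two independent directions. Provided that the covariates have an effect at every noise value, a suitable scoring rule exists if and only if
\[
 h(Y)=\mu(X)+s\{\sigma(X),\eta\}.
\]
Here $h$ is increasing, $\eta$ is a scalar function of the noise, and the slope of $s$ in $\eta$ is nondecreasing in the scalar index $\sigma$. Letting a shape parameter vary in addition to location and scale destroys the minimax property for all these scoring rules at once. So does adding a hidden confounder to the outcome of a heteroscedastic model. Theorem~\ref{thm:vector} gives a corresponding classification for vector outcomes with invertible mechanisms and free affine parameters.

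Third, we find the prediction that should replace the causal one. For smooth invertible models, a compact range of interventions and unknown confounding, Theorem~\ref{thm:kelly} solves the minimax problem for the logarithmic score and gives the exact loss of the causal prediction.

We use three earlier ideas. The impossibility proof of \citet{Henzi} writes a Gaussian distribution as a mixture of narrower ones, and our Lemma~\ref{lem:contraction} is a nonlinear version of that argument. The duality between minimax prediction and maximum entropy is developed by \citet{Grunwald}, and for conditional prediction by \citet{Farnia}; Theorem~\ref{thm:kelly} exhibits an explicit saddle point of this kind. The optimization problem that appears there is the portfolio problem of \citet{Kelly}. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background and setup}

\subsection{Model for observational and interventional distributions}
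We use the model of \citet{Henzi}, allowing a vector outcome:
\begin{equation}\label{eq:model}
 X=\eps_X\in\cX\subseteq\R^d,\qquad Y\leftarrow f(X,\eps_Y)\in\R^k .
\end{equation}
The function $f$ is measurable, and dependence between $\eps_X$ and $\eps_Y$ represents hidden confounding. We call $T_x=f(x,\cdot)$ the mechanism at $x$, and write $TQ$ for the image of a distribution $Q$ under a map $T$. If $\eps_Y\sim Q$, the do-interventional distribution, or \emph{causal prediction}, is
\[
 \pi^*_x=T_xQ .
\]

An intervention sets $X=g(\eps_X,V)$, where $g$ is measurable and $V$ is an independent uniform variable. It leaves $f$ and the law of $(\eps_X,\eps_Y)$ unchanged. For a nonempty Borel set $A\subseteq\cX$, let $\cP_A$ be the set of resulting laws of $(X,Y)$ when $g$ takes values in $A$. Constant functions $g$ give the do-interventions.

The noise distribution ranges over a convex class $\cQ$ that is closed under conditioning on events of positive probability. A \emph{noise specification} is a joint law of $(\eps_X,\eps_Y)$ that has its second marginal in $\cQ$ and is absolutely continuous with respect to the product of its marginals. Absolute continuity serves only to handle null sets.

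\subsection{Proper scoring rules}
Let $\cF$ be a convex class of distributions on $\R^k$ that contains $T_xQ$ for all $x\in\cX$ and $Q\in\cQ$. A scoring rule is a map $S\colon\cF\times\R^k\to(-\infty,\infty]$. We assume that $S(F,G)=\int S(F,y)\,G(dy)$ exists in $(-\infty,\infty]$ for $F,G\in\cF$, and that the entropy $H(F)=S(F,F)$ is finite. The rule is strictly proper if $S(F,G)>H(G)$ whenever $F\ne G$. Its entropy is then strictly concave \citep{Gneiting}. We call $S$ \emph{regular} if, for all $F,G\in\cF$, the function
\[
 t\mapsto H\{(1-t)F+tG\}
\]
is continuous on $[0,1]$ and differentiable on $(0,1)$.

The main examples are the logarithmic score $\mathrm{LogS}(F,y)=-\log p(y)$, where $p$ is the density of $F$, and the energy score $\E\|Z-y\|-\E\|Z-Z'\|/2$, where $Z,Z'\sim F$ are independent. For $k=1$ the latter equals $\mathrm{CRPS}(F,y)=\int\{F(t)-1(y\le t)\}^2dt$. These scores are regular and strictly proper on the class of bounded densities with a finite first moment. So are the quadratic score, the pseudospherical score and the scaled CRPS of \citet{Bolin}.

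A prediction is a kernel $x\mapsto\pi_x\in\cF$ for which $S(\pi_x,y)$ is jointly measurable, and we assume that $\pi^*$ is one. Its worst-case risk is
\[
 W_A(\pi)=\sup_{P\in\cP_A}\E_P\{S(\pi_X,Y)\},
\]
where an undefined expectation counts as $+\infty$. A minimizer of $W_A$ is robust in the sense of \citet[Definition~3]{Henzi}.

\begin{definition}[Causal robustness]\label{def:robust}
A scoring rule is causally robust for $f$ if $\pi^*$ minimizes $W_A$ for every noise specification and every nonempty Borel set $A\subseteq\cX$.
\end{definition}

This is the analogue of the property of the squared error in additive noise models. Let $\cB_k$ denote the distributions on $\R^k$ with a bounded density and bounded support. Causal robustness is preserved when $\cQ$ and $\cF$ are made smaller. Our impossibility results for the classes $\cB_k$ therefore apply to all larger classes.

\subsection{An illustrative example}\label{sec:example}
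Let $k=2$, $D_1=\mathrm{diag}(1,a)$ and $D_2=\mathrm{diag}(a,1)$ with $a>0$. Let $\eps_X$ be uniform on $A=\{1,2\}$, and
\[
 \eps_Y\mid\eps_X=j\ \sim\ \mathcal N(0,D_j^2),\qquad Y\leftarrow D_X\eps_Y .
\]
We use the energy score to compare $\pi^*$ with the confounded conditional distribution $\pi^o_x=\mathcal N(0,D_x^4)$.

Suppose that $\eps_X=j$ and an intervention assigns $x$. As $a\to0$, the outcome becomes standard normal on a coordinate axis if $x=j$, and zero otherwise. The prediction $\pi^o_x$ tends to the first of these distributions, and $\pi^*_x$ to their equal mixture. The normal distribution has entropy $1/\sqrt\pi$, and the score divergence between the two distributions is $(\sqrt2-1)/\sqrt\pi$. The divergence of the mixture from either one is a quarter of this. For both predictions the worst assignment is $x=j$, so
\[
 W_A(\pi^o)\to\frac1{\sqrt\pi}\approx0.564,\qquad W_A(\pi^*)\to\frac{3+\sqrt2}{4\sqrt\pi}\approx0.623 .
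\]
The confounded regression is thus more robust than the causal prediction. Under the logarithmic score, by contrast, the causal prediction is minimax in this model, as the next section shows.

\section{Robustness of the causal prediction}

\subsection{A necessary and sufficient condition}
For $x,x'\in\cX$, write $x\preceq x'$ if
\begin{equation}\label{eq:order}
 S(T_xQ,T_xe)\le S(T_{x'}Q,T_{x'}e)\quad\text{for all $Q\in\cQ$ and $Q$-almost all $e$.}
\end{equation}

\begin{theorem}\label{thm:order}
For model \eqref{eq:model} and a regular strictly proper scoring rule $S$, the following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is causally robust for $f$.
\item[(b)] $\pi^*$ minimizes $W_A$ for every two-point set $A$ and every noise specification with $\eps_X\in A$.
\item[(c)] Any two points $x,x'\in\cX$ satisfy $x\preceq x'$ or $x'\preceq x$.
\end{enumerate}
In this case the minimax risk is $\sup_{x\in A}H(\pi^*_x)$.
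\end{theorem}

The substantial implication is from (b) to (c). A property of worst-case expectations forces a pointwise inequality, whose direction is the same for all noise distributions.

We say that a family of functions \emph{does not cross} if, of any two members, one is almost everywhere at most the other. Suppose that the mechanisms are $C^1$ diffeomorphisms of $\R^k$, and let $J_x(e)=|\det DT_x(e)|$. If $Q$ has density $q$, then $Q$-almost surely
\begin{equation}\label{eq:log}
 \mathrm{LogS}(T_xQ,T_xe)=-\log q(e)+\log J_x(e).
\end{equation}
If $k=1$ and $T_x$ is increasing, then
\begin{equation}\label{eq:crps}
 \mathrm{CRPS}(T_xQ,T_xe)=\int\{Q(t)-1(e\le t)\}^2J_x(t)\,dt .
\end{equation}
Both scores are therefore causally robust when the Jacobians do not cross.

\begin{example}[Location-scale models]
Let $Y\leftarrow\mu(X)+\sigma(X)\eps_Y$ with nonconstant $\sigma>0$, and let $\cQ=\cF$ consist of the bounded densities with a finite first moment. By the formulas of \citet[Section~3.2]{Henzi}, the logarithmic score and the scaled CRPS depend on $x$ through an added multiple of $\log\sigma(x)$. The CRPS and the pseudospherical score equal a power of $\sigma(x)$ times a function of constant sign. All four are causally robust. The quadratic score equals $\{\int q^2-2q(e)\}/\sigma(x)$. The numerator takes both signs for suitable $q$, so this score is not causally robust.
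\end{example}

\subsection{Scalar outcomes}
We now ask whether a given equation admits any causally robust scoring rule. The rule may be designed with full knowledge of $f$.

\begin{assumption}\label{ass:analytic}
The set $\cX$ is open and connected, and $f\colon\cX\times\R^m\to\R$ is real analytic. Writing $e=(e_1,z)$, each map $e_1\mapsto f(x,e_1,z)$ has a positive derivative and maps $\R$ onto $\R$.
\end{assumption}

The coordinates $z$, absent if $m=1$, may be hidden confounders or random coefficients. The number of independent directions in which the covariates change the mechanism is
\[
 r=\max_{x\in\cX}\ \dim\operatorname{span}\{\partial_{x_1}f(x,\cdot),\dots,\partial_{x_d}f(x,\cdot)\}.
\]
A model in which location and scale vary separately has $r=2$. Fix a reference point $x_*\in\cX$ and put $\eta(e)=f(x_*,e)$. We say that $f$ \emph{preserves ranks} if
\[
 f(x,e)=f_0\{x,\eta(e)\}
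\]
for some function $f_0$. Under Assumption~\ref{ass:analytic}, such an $f_0$ is analytic and has a positive derivative in $\eta$. It always exists if $m=1$.

\begin{theorem}\label{thm:scalar}
Suppose that Assumption~\ref{ass:analytic} holds with $r\ge2$, and let $\cQ=\cB_m$ and $\cF=\cB_1$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some regular strictly proper scoring rule is causally robust for $f$.
\item[(b)] The function $f$ preserves ranks, and there is an analytic function $v\not\equiv0$ on $\R$ such that the functions
\[
 J^v_x(\eta)=\frac{\partial_\eta f_0(x,\eta)}{|v\{f_0(x,\eta)\}|},\qquad x\in\cX,
\]
do not cross.
\item[(c)] For some analytic $v\not\equiv0$ on $\R$, the score $\mathrm{LogS}(F,y)-\log|v(y)|$ is causally robust for $f$.
\end{enumerate}
These statements imply $r=2$. Hence, if $r\ge3$, no regular strictly proper scoring rule is causally robust.
\end{theorem}

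The score in (c) is the logarithmic score relative to the base measure $dy/|v(y)|$. Thus, whenever any regular strictly proper rule is causally robust, so is a logarithmic score. Zeros of $v$ are needed only when some noise value makes the outcome insensitive to the covariates. Without such values, the classification takes a simpler form.

\begin{corollary}\label{cor:form}
In the setting of Theorem~\ref{thm:scalar}, suppose that $f(\cdot,e)$ is nonconstant for every $e$. Then (a)--(c) hold if and only if there are an analytic $h\colon\R\to\R$ with $h'>0$ and real functions $\mu,\sigma,s$ such that
\begin{equation}\label{eq:form}
 h\{f(x,e)\}=\mu(x)+s\{\sigma(x),\eta(e)\},
\end{equation}
where $\partial_\eta s(\sigma,\eta)$ is positive and nondecreasing in $\sigma$. In that case $\mathrm{CRPS}\{hF,h(y)\}$ is also causally robust.
\end{corollary}

Under \eqref{eq:form}, the do-interventional distributions of $h(Y)$ form a chain in the dispersive order \citep{Shaked}. The last score is a threshold-weighted CRPS \citep{Ranjan}.

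\begin{example}\label{ex:fail}
Consider the following equations, with $X$ ranging over any open connected set:
\begin{align*}
 Y&\leftarrow X_1+\exp(X_2)\sinh\{\operatorname{arsinh}(\eps_1)+X_3\},\\
 Y&\leftarrow X_1+\exp(X_2)\eps_1+\eps_2,\\
 Y&\leftarrow \eps_1+X_1\eps_2+X_2\eps_3 .
\end{align*}
The first adds the skewness parameter of \citet{Jones} to a location-scale model and has $r=3$. The second adds a hidden confounder $\eps_2$, and the third has random coefficients. These two have $r=2$ and do not preserve ranks. None of the three admits a causally robust, regular, strictly proper scoring rule.
\end{example}

The condition $r\ge2$ cannot be dropped. The equation $Y\leftarrow\eps_1+X(2+\sin\eps_2)$ has $r=1$ and does not preserve ranks. Take $\rho(t)=1-\exp(-t^2/2)$ and the regular strictly proper rule
\[
 S(F,y)=\E\rho(Z-y)-\E\rho(Z-Z')/2+3y .
\]
Since $|\rho'|\le1$, the derivative of $S(T_xQ,T_xe)$ in $x$ is at least $-2-1+3=0$. By Theorem~\ref{thm:order}, this rule is causally robust.

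\subsection{Vector outcomes}
For $k\ge2$ we do not need analyticity. We assume instead that the covariates can move the location and the scale matrix freely near one mechanism.

\begin{theorem}\label{thm:vector}
Let $k\ge2$ and $\cQ=\cF=\cB_k$, and let every $T_x$ be a $C^1$ diffeomorphism of $\R^k$. Suppose that, for some $x_*$, the family $\{T_x:x\in\cX\}$ contains $B\circ T_{x_*}$ for all affine maps $B$ near the identity. The following are equivalent.
\begin{enumerate}
\item[(a)] Some regular strictly proper scoring rule is causally robust for $f$.
\item[(b)] The Jacobians $J_x$, $x\in\cX$, do not cross.
\item[(c)] The logarithmic score is causally robust for $f$.
\end{enumerate}
Moreover, the entropy of every rule in (a) is invariant under all affine maps with determinant one.
\end{theorem}

Consider $Y\leftarrow\mu(X)+M(X)\eps_Y$, where $(\mu,M)$ ranges over an open set of vectors and invertible matrices. The logarithmic score is causally robust. The energy score is not, because $\E\|Z-Z'\|$ changes under volume-preserving linear maps. The robustness of the CRPS thus does not pass to its usual multivariate version. If the family of mechanisms contains all invertible affine maps, then (b) says that every $J_x$ is constant in $e$.

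\section{Minimax probabilistic prediction}
When the causal prediction is not minimax, two questions remain: how much does it lose, and what is optimal? For the CRPS and the energy score, the loss is at most a constant factor. Both have the form
\begin{equation}\label{eq:kernel}
 S(F,y)=\Big\|\int\psi\,dF-\psi(y)\Big\|^2
\end{equation}
for a map $\psi$ into a Hilbert space \citep[Section~3.1]{Waghmare}.

\begin{proposition}\label{prop:four}
For a score of the form \eqref{eq:kernel}, we have $W_A(\pi^*)\le4\inf_\pi W_A(\pi)$ for every $f$, every noise specification and every $A$.
\end{proposition}

For the logarithmic score we can solve the problem exactly when the confounding is unknown. Fix $Q$. Let $\overline\cP_A$ consist of all laws of $(X,T_X\eps)$ with $X\in A$, $\eps\sim Q$, and arbitrary dependence between the two. This is the union of $\cP_A$ over all joint laws of $(\eps_X,\eps_Y)$ with second marginal $Q$, singular ones included. Let $\overline W_A$ be the worst-case logarithmic risk over this class. For a probability measure $\nu$ on $A$, put
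\[
 J_\nu(e)=\int J_x(e)\,\nu(dx).
\]

\begin{theorem}\label{thm:kelly}
Let $k\ge1$, let $A$ be compact, and let $T_x$, $x\in A$, be $C^1$ diffeomorphisms of $\R^k$ with $J_x(e)$ jointly continuous. Let $\eps\sim Q$ have density $q$, with $\log q(\eps)$ and $\max_{x\in A}|\log J_x(\eps)|$ integrable.
\begin{enumerate}
\item[(a)] The function $\nu\mapsto\E\log J_\nu(\eps)$ has a maximizer $\nu^*$. It satisfies
\[
 c(x):=\E\{J_x(\eps)/J_{\nu^*}(\eps)\}\le1,\qquad x\in A,
\]
with equality $\nu^*$-almost everywhere.
\item[(b)] Among all conditional densities, $\overline W_A$ is minimized by the prediction $\pi^\dagger$ with density
\begin{equation}\label{eq:dagger}
 p^\dagger_x(y)=\frac{q(e)}{c(x)J_{\nu^*}(e)},\qquad e=T_x^{-1}(y).
\end{equation}
The minimax risk is $-\E\log q(\eps)+\E\log J_{\nu^*}(\eps)$. The risk of $\pi^\dagger$ equals this value under every law in $\overline\cP_A$ with $c(X)=1$ almost surely.
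\item[(c)] The excess worst-case risk of the causal prediction is
\[
 \overline W_A(\pi^*)-\overline W_A(\pi^\dagger)=\E\log\frac{\max_{x\in A}J_x(\eps)}{J_{\nu^*}(\eps)} .
\]
It vanishes if and only if one point of $A$ maximizes $J_x(e)$ for $Q$-almost all $e$. If $A$ has $N$ points, the excess is at most $\log N$, and this bound is sharp already for $k=1$.
\end{enumerate}
\end{theorem}

The measure $\nu^*$ is the log-optimal portfolio in a market where asset $x$ returns $J_x(\eps)$, and (a) is its classical optimality condition \citep[Chapter~16]{Cover}. The causal density is $q(e)/J_x(e)$. The minimax prediction replaces the Jacobian at $x$ by the portfolio average and normalizes. On $\{c=1\}$ it has an invariant risk, which the causal prediction generally lacks. The proof shows that $\pi^\dagger$ is the ordinary conditional distribution of $Y$ given $X$ in one least favorable environment, which is in general confounded.

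\begin{example}
Let $T_x(e)=\sinh\{\operatorname{arsinh}(e)+x\}$ and $A=[-b,b]$ with $b>0$, and let $Q$ be standard normal. Then
\[
 J_x(e)=\cosh x+e(1+e^2)^{-1/2}\sinh x .
\]
For $\nu=(\delta_{-b}+\delta_b)/2$ we get $J_\nu=\cosh b$ and $\E(J_x/J_\nu)=\cosh x/\cosh b\le1$. By Jensen's inequality, this $\nu$ is optimal. Hence $p^\dagger_x(y)=q(T_x^{-1}y)/\cosh x$, and the causal prediction loses
\[
 \E\log\{1+|\eps|(1+\eps^2)^{-1/2}\tanh b\}>0 .
\]
\end{example}

\section{Discussion}
For probabilistic prediction, the minimax property of the causal model rests on an ordering of scores, which is much weaker than their equality. It holds in location-scale models for the most common scoring rules. In the models of Example~\ref{ex:fail} it fails for every regular strictly proper rule defined on $\cB_1$. Learning the causal model remains useful, since the prediction \eqref{eq:dagger} is computed from $f$ and $Q$, but the causal distribution then has to be adjusted.

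The negative results say that every scoring rule fails for some noise specification and some two-point range of interventions. They do not say that it fails for each of them. They concern worst-case risk, and do not address regret relative to an environment-specific benchmark. Theorems~\ref{thm:scalar} and~\ref{thm:vector} do not cover scores that require differentiable densities, such as the Hyv\"arinen score. We have not classified scalar models with $r=1$ or vector models without free affine parameters, although Theorem~\ref{thm:order} applies to both. All results are at the population level, and the estimation of $\pi^\dagger$ remains to be studied.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results}
The first lemma collects standard facts; for the monotonicity, see also \citet{Nau}.

\begin{lemma}\label{lem:segment}
Let $S$ be regular and strictly proper. For $F_0,F_1\in\cF$, put $F_t=(1-t)F_0+tF_1$ and $\kappa(t)=H(F_t)$. For $0<t<1$,
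\[
 S(F_t,F_0)=\kappa(t)-t\kappa'(t),\qquad S(F_t,F_1)=\kappa(t)+(1-t)\kappa'(t).
\]
Both are continuous in $t$, and $S(F_t,F_0)\to H(F_0)$ as $t\downarrow0$. If $F_0\ne F_1$, the first is strictly increasing and the second is strictly decreasing.
\end{lemma}

\begin{proof}
Both scores are finite, since their weighted average is $\kappa(t)$. The affine function $\ell_t(u)=S(F_t,F_u)$ lies above $\kappa$ and touches it at $t$, so it is the tangent there. This gives the formulas. Continuity follows because a differentiable concave function is continuously differentiable. The limit follows from
\[
 H(F_0)\le S(F_t,F_0)\le\{\kappa(t)-tH(F_1)\}/(1-t).
\]
If $F_0\neq F_1$ and $0<u<t<1$, the affine function $\ell_t-\ell_u$ is positive at $u$ and negative at $t$. It is therefore positive at $0$ and negative at $1$.
\end{proof}

\begin{lemma}\label{lem:usc}
Let $S$ be regular and strictly proper on $\cB_k$. Suppose that $F_n\to F$ weakly, and that the $F_n$ have uniformly bounded densities and supports in a common closed ball. Then $\limsup_nH(F_n)\le H(F)$.
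\end{lemma}

\begin{proof}
The limit obeys the same bounds on density and support. By approximation with continuous functions, $\int\phi\,dF_n\to\int\phi\,dF$ for every $\phi$ that is Lebesgue integrable on the ball. Let $U$ be uniform on the ball and $G_t=(1-t)F+tU$ for $0<t<1$. Since $H(G_t)$ is finite, $S(G_t,\cdot)$ is such a function. Hence $H(F_n)\le S(G_t,F_n)\to S(G_t,F)$. Now let $t\downarrow0$ and use Lemma~\ref{lem:segment}.
\end{proof}

For an open set $\Omega\subseteq\R^k$, let $\cB(\Omega)$ be the members of $\cB_k$ whose support lies in $\Omega$.

\begin{lemma}\label{lem:contraction}
Let $S$ be strictly proper on $\cB(\Omega)$, and suppose that members of $\cB(\Omega)$ that are translates of each other have equal entropy. Let $R$ be a $C^1$ diffeomorphism from an open set $\Omega_0\subseteq\Omega$ onto an open subset of $\Omega$. If $H(RF)\ge H(F)$ for all $F\in\cB(\Omega_0)$, then $\|DR(y)\|\ge1$ for all $y\in\Omega_0$, where $\|\cdot\|$ is the operator norm.
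\end{lemma}

\begin{proof}
Suppose that $\|DR(y_0)\|<1$. Then $R$ is Lipschitz with a constant $c<1$ on a closed ball $K\subset\Omega_0$ with center $y_0$ and some radius $\delta>0$. Let $\xi$ be uniform on the ball with center $y_0-R(y_0)$ and radius $(1-c)\delta$. Consider the map that sends the law of $Z$ to the law of $R(Z)+\xi$, with $\xi$ independent of $Z$. It preserves the set of distributions on $K$ and is a contraction in the $1$-Wasserstein distance. It therefore has a fixed point $F$. Since $\xi$ has a bounded density, $F\in\cB(\Omega_0)$.

Let $F_a$ be the translate of $RF$ by $a$. Then $F=\E F_\xi$, and almost surely $F_\xi\in\cB(\Omega)$ and $H(F_\xi)=H(RF)$. At most one translate equals $F$. Fubini's theorem and strict propriety now give the contradiction
\[
 H(F)=\E S(F,F_\xi)>\E H(F_\xi)=H(RF)\ge H(F).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}
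Clearly (a) implies (b).

\emph{(b) implies (c).} Fix $x_0\ne x_1$, write $T_j=T_{x_j}$, and put $D(Q)=H(T_1Q)-H(T_0Q)$. For $Q_0,Q_1\in\cQ$, define $Q_t=(1-t)Q_0+tQ_1$, $\phi(t)=D(Q_t)$ and
\[
 a_j(t)=S(T_1Q_t,T_1Q_j)-S(T_0Q_t,T_0Q_j),\qquad j=0,1,\quad 0<t<1.
\]
By Lemma~\ref{lem:segment},
\begin{equation}\label{eq:phi}
 \phi=(1-t)a_0+ta_1,\qquad \phi'=a_1-a_0 .
\end{equation}

We claim that $a_0(t)a_1(t)\ge0$ for all $t$. Otherwise, after exchanging $x_0$ and $x_1$ if necessary, $a_0(t)<0<a_1(t)$ for some $t$. Let $\eps_X$ equal $x_0$ and $x_1$ with probabilities $w_0=1-t$ and $w_1=t$, and let $\eps_Y$ have law $Q_j$ given $\eps_X=x_j$. For $A=\{x_0,x_1\}$,
\[
 W_A(\pi)=\sum_{j=0}^1w_j\max_{i=0,1}S(\pi_{x_i},T_iQ_j).
\]
Consider $\pi_{x_0}=T_0Q_{t-\delta}$ and $\pi_{x_1}=T_1Q_{t+\delta}$. At $\delta=0$ this is the causal prediction, and each maximum is attained only at $i=j$. By continuity, for small $\delta\ge0$,
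\[
 W_A(\pi)=(1-t)S(T_0Q_{t-\delta},T_0Q_0)+tS(T_1Q_{t+\delta},T_1Q_1).
\]
By Lemma~\ref{lem:segment}, both terms are nonincreasing in $\delta$. Since $a_0(t)\ne a_1(t)$, we have $T_iQ_0\ne T_iQ_1$ for at least one $i$, and the corresponding term is strictly decreasing. This contradicts (b) and proves the claim.

The claim and \eqref{eq:phi} give
\[
 |\phi'(t)|\le|a_0(t)|+|a_1(t)|\le\frac{|\phi(t)|}{\min(t,1-t)} .
\]
By Gr\"onwall's inequality, $\phi$ vanishes either everywhere or nowhere on $(0,1)$. As $\phi$ is continuous on $[0,1]$, it follows that $D(Q_0)D(Q_1)\ge0$. Since $Q_0$ and $Q_1$ were arbitrary, we may label the two points so that $D\ge0$ on all of $\cQ$. The claim and \eqref{eq:phi} then give $a_0,a_1\ge0$ for all $Q_0$, $Q_1$ and $t$.

Now take $Q\in\cQ$ and an event $C$ with $0<Q(C)<1$. Choose $Q_1=Q(\cdot\mid C)$, $Q_0=Q(\cdot\mid C^c)$ and $t=Q(C)$, so that $Q_t=Q$. The inequality $a_1(t)\ge0$ reads
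\[
 \int_C\{S(T_1Q,T_1e)-S(T_0Q,T_0e)\}\,Q(de)\ge0 .
\]
This also holds if $Q(C)=1$, because $D(Q)\ge0$. The integrand is therefore nonnegative almost surely, so $x_0\preceq x_1$.

\emph{(c) implies (a).} Fix a noise specification and a set $A$. Put $s_x(e)=S(T_xQ,T_xe)$ and $\bar H=\sup_{x\in A}H(T_xQ)$. Do-interventions and propriety show that $W_A(\pi)\ge\bar H$ for every $\pi$. It remains to prove that $W_A(\pi^*)\le\bar H$ when $\bar H<\infty$.

By (c), $H(T_xQ)\le H(T_{x'}Q)$ implies $s_x\le s_{x'}$ almost surely. Choose $x_n\in A$ with $H(T_{x_n}Q)\uparrow\bar H$, taking a constant sequence if the supremum is attained. By monotone convergence, $\bar s=\sup_ns_{x_n}$ has $Q$-integral $\bar H$. For each $x\in A$ we have $s_x\le\bar s$ $Q$-almost surely. Under any intervention, the law of $(X,\eps_Y)$ is absolutely continuous with respect to the product of its marginals. By Fubini's theorem, $s_X(\eps_Y)\le\bar s(\eps_Y)$ almost surely, so the risk is at most $\bar H$. \qed

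\subsection{Proof of Theorem~\ref{thm:scalar}}
\emph{(a) implies (b).} Write $T_{x,z}=f(x,\cdot,z)$ and
\[
 R^z_{x,x'}=T_{x',z}\circ T_{x,z}^{-1}.
\]
These are increasing diffeomorphisms of $\R$, jointly analytic in all arguments, and $R^z_{x',x}$ is the inverse of $R^z_{x,x'}$. Write $x\sqsubseteq x'$ if $H(R^z_{x,x'}G)\ge H(G)$ for all $z$ and all $G\in\cB_1$.

\emph{Step 1: the relation $\sqsubseteq$ is closed and compares any two points.} It is closed in $\cX\times\cX$ by Lemma~\ref{lem:usc}. By Theorem~\ref{thm:order}, it suffices to show that $x\preceq x'$ implies $x\sqsubseteq x'$. For $m=1$ this follows by integrating \eqref{eq:order}. For $m>1$, fix $G$ and $z_0$. The map $e\mapsto(f(x,e),z)$ is a diffeomorphism of $\R^m$. Let $Q_n\in\cB_m$ be the law under which these two components are independent, the first with law $G$ and the second uniform on the ball of radius $1/n$ around $z_0$. Then $H(T_{x'}Q_n)\ge H(T_xQ_n)=H(G)$. Moreover, $T_{x'}Q_n\to R^{z_0}_{x,x'}G$ with uniformly bounded densities and supports. Lemma~\ref{lem:usc} gives the assertion.

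\emph{Step 2: the entropy is invariant under a flow.} Since $r\ge2$, there are a point $x^\circ$ and a two-dimensional subspace $\Pi\subseteq\R^d$ such that the directional derivative $\partial_uf(x^\circ,\cdot)$ is not identically zero for any $u\in\Pi\setminus\{0\}$. For small $\delta>0$, let $C_\delta$ be the set of unit vectors $u\in\Pi$ with
\[
 x^\circ-\delta u\ \sqsubseteq\ x^\circ+\delta u .
\]
By Step 1, the sets $C_\delta$ and $-C_\delta$ are closed and cover the unit circle. Both are then nonempty, and they intersect because the circle is connected. We can therefore choose $\delta_n\downarrow0$ and $u_n\in C_{\delta_n}\cap(-C_{\delta_n})$ converging to a unit vector $u$. Fix $z_0$ such that
\[
 v(y)=(\partial_uf)\{x^\circ,T_{x^\circ,z_0}^{-1}(y),z_0\}
\]
is not identically zero. This function is analytic, so its zeros are isolated.

Put $R_n=R^{z_0}_{x^\circ-\delta_nu_n,\,x^\circ+\delta_nu_n}$. Neither $R_n$ nor its inverse decreases $H$, so both preserve it. A Taylor expansion gives
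\[
 R_n^{\pm1}=\mathrm{id}\pm2\delta_nv+o(\delta_n)
\]
in the $C^1$ norm on compact sets.

Let $I$ be a connected component of $\{v\ne0\}$, and let $h_I$ be a primitive of $1/v$ on $I$. In the coordinate $t=h_I(y)$, the maps $R_n^{\pm1}$ become $t\mapsto t\pm2\delta_n+o(\delta_n)$, again in $C^1$ on compact sets. Let $K$ and $K+a$ be compact subintervals of $h_I(I)$, and iterate $R_n^{\operatorname{sign}(a)}$ a total of $\lfloor|a|/(2\delta_n)\rfloor$ times. For large $n$, orbits that start in $K$ stay in a fixed compact subinterval. The accumulated error is $o(1)$, and the derivative is $\{1+o(\delta_n)\}^{O(1/\delta_n)}\to1$. The iterates therefore converge to $t\mapsto t+a$ in $C^1(K)$. By Lemma~\ref{lem:usc}, this translation does not decrease $H$. The same is true of its inverse. Thus
\begin{equation}\label{eq:translation}
 \text{on $\cB(I)$, the entropy is invariant under translations in the coordinate $h_I$.}
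\end{equation}

We apply Lemma~\ref{lem:contraction} on $\Omega=h_I(I)$, to the score $(F,t)\mapsto S(h_I^{-1}F,h_I^{-1}t)$ and the map $h_I\circ R\circ h_I^{-1}$. For $R=R^z_{x,x'}$ with $x\sqsubseteq x'$ and any $z$, it yields
\begin{equation}\label{eq:expand}
 R'(y)\,|v(y)|\ge|v\{R(y)\}|\quad\text{whenever $y$ and $R(y)$ lie in the same component.}
\end{equation}

\emph{Step 3: all maps $R^z_{x,x'}$ fix the zeros of $v$.} Let $v(y_0)=0$, and fix $x$ and $z$. By Step 1, one of the maps $R^z_{x,x'}$ and $R^z_{x',x}$ satisfies \eqref{eq:expand}; call it $R$. For $x'$ close to $x$, the point $R(y_0)$ lies in an open interval around $y_0$ that contains no other zero of $v$. If $R(y_0)>y_0$, then $y$ and $R(y)$ lie in the same component for $y$ slightly larger than $y_0$. Letting $y\downarrow y_0$ in \eqref{eq:expand} gives $0\ge|v\{R(y_0)\}|>0$, a contradiction. The case $R(y_0)<y_0$ is symmetric.

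Hence $x\mapsto T_{x,z}^{-1}(y_0)$ is locally constant, and it is constant because $\cX$ is connected. Every $R^z_{x,x'}$ therefore fixes all zeros of $v$. Being an increasing bijection, it maps each component of $\{v\neq0\}$ onto itself.

\emph{Step 4: $R^z_{x,x'}$ does not depend on $z$.} Passing to the inverse if necessary, assume that $x\preceq x'$. Suppose that $\partial_{z_j}R^z_{x,x'}(y)\ne0$ at some point. By continuity we may take $v(y)\ne0$. By Step 3, $y$ and $y'=R^z_{x,x'}(y)$ lie in one component $I$.

Near the corresponding noise value, the functions $f(x,e)$, $f(x',e)$ and $z_i$, $i\ne j$, form a coordinate system. Choose small open intervals $I_0\ni y$ and $I_1\ni y'$ that are translates in the coordinate $h_I$. Taking product measures in these coordinates shows that every pair $G_0\in\cB(I_0)$, $G_1\in\cB(I_1)$ equals $(T_xQ,T_{x'}Q)$ for some $Q\in\cB_m$. So $H(G_0)\le H(G_1)$ for all such pairs. By \eqref{eq:translation}, $H$ is constant on $\cB(I_0)$, which contradicts strict concavity.

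\emph{Step 5: conclusion.} By Step 4, $f$ preserves ranks, with $f_0(x,\cdot)=R_{x_*,x}$. Let $x\sqsubseteq x'$ and $v(\eta)\ne0$. By Step 3, we may use \eqref{eq:expand} at $y=f_0(x,\eta)$, where
\[
 R(y)=f_0(x',\eta),\qquad R'(y)=\partial_\eta f_0(x',\eta)/\partial_\eta f_0(x,\eta).
\]
This gives $J^v_x(\eta)\le J^v_{x'}(\eta)$ and proves (b).

\emph{(b) implies (c), and (c) implies (a).} The zeros of $v$ are isolated and of finite order, so $\log|v|$ is locally integrable. The score in (c) is therefore regular and strictly proper on $\cB_1$. If $q$ is the density of $\eta(\eps_Y)$, the realized score of the causal prediction at $x$ is almost surely $-\log q(\eta)+\log J^v_x(\eta)$. Both implications follow, the first by Theorem~\ref{thm:order}.

\emph{(b) implies $r=2$.} Fix $x$ and a nondegenerate compact interval of values $\eta$ on which $v\{f_0(x,\eta)\}\ne0$. For each direction $u$, the function $\partial_uJ^v_x$ is a limit of difference quotients that do not change sign, so it does not change sign on this interval. A linear space of functions of dimension at least two contains a function that takes both values $1$ and $-1$. Hence $\{\partial_uJ^v_x:u\in\R^d\}$ has dimension at most one. Since
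\[
 \partial_uJ^v_x=\partial_\eta\big(\partial_uf_0/|v\circ f_0|\big),
\]
the functions $\partial_uf_0(x,\cdot)$ span a space of dimension at most two on the interval. By analyticity the same holds on $\R$, so $r\le2$. \qed

\subsection{Proof of Corollary~\ref{cor:form}}
Suppose that (a) holds, and take $v$ from the preceding proof. By Step 3, a zero of $v$ would give a noise value $e$ with $f(\cdot,e)$ constant. So $v$ has no zeros, and we let $h$ be a primitive of $1/|v|$. Then $J^v_x=\partial_\eta(h\circ f_0)(x,\cdot)$. Put
\[
 \mu(x)=h\{f_0(x,0)\},\qquad\sigma(x)=\int_0^1J^v_x(\eta)\,d\eta .
\]
If $\sigma(x)\le\sigma(x')$, then $J^v_x\le J^v_{x'}$. Indeed, the two functions do not cross, and the reverse inequality forces equality on $[0,1]$ and hence, by analyticity, everywhere. Therefore $s\{\sigma(x),\eta\}=\int_0^\eta J^v_x(t)\,dt$ is well defined and has the stated properties.

Conversely, assume \eqref{eq:form}. Formula \eqref{eq:crps}, with noise $\eta$, outcome $h(Y)$ and Jacobian $\partial_\eta s\{\sigma(x),\cdot\}$, shows that the realized CRPS is nondecreasing in $\sigma(x)$. By Theorem~\ref{thm:order} this score is causally robust, so (a) holds. \qed

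\subsection{Proof of Theorem~\ref{thm:vector}}
Statement (b) implies (c) by \eqref{eq:log} and Theorem~\ref{thm:order}, and (c) implies (a). Assume (a), and let $\mathcal G$ be the group of invertible affine maps that preserve $H$ on $\cB_k$.

Let $B$ be affine and near the identity. Since $T_{x_*}\cB_k=\cB_k$, Theorem~\ref{thm:order} shows that either $H(BF)\ge H(F)$ for all $F$, or the reverse inequality holds for all $F$. If $B$ has finite order, iterating the inequality gives $B\in\mathcal G$.

Let $O_n$ be the rotation by $\pi/(2n)$ in the first two coordinates, and let $C$ be any invertible affine map. For large $n$, the map $CO_nC^{-1}$ is near the identity and has finite order. Hence its $n$th power $CO_1C^{-1}$ belongs to $\mathcal G$. Every proper normal subgroup of $\mathrm{SL}_k(\R)$ is central \citep[Chapter~XIII, \S\S8--9]{Lang}, so the linear conjugates of $O_1$ generate $\mathrm{SL}_k(\R)$. If $C$ is the translation by $a$, then $CO_1C^{-1}O_1^{-1}$ is the translation by $a-O_1a$. Thus $\mathcal G$ contains a nontrivial translation, and by conjugation with $\mathrm{SL}_k(\R)$ it contains all translations. This proves the last assertion of the theorem.

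Now let $x\preceq x'$ and $R=T_{x'}\circ T_x^{-1}$, so that $H(RF)\ge H(F)$ on $\cB_k$. Suppose that $|\det DR(y)|=c^k$ with $0<c<1$ at some $y$. There is $B\in\mathrm{SL}_k(\R)$ such that $B\,DR(y)$ is $c$ times an orthogonal matrix. The map $B\circ R$ does not decrease $H$, and its derivative at $y$ has norm $c$. This contradicts Lemma~\ref{lem:contraction}. Hence $|\det DR|\ge1$ everywhere, which means that $J_x\le J_{x'}$. \qed

\subsection{Proof of Proposition~\ref{prop:four}}
Write $\Psi(F)=\int\psi\,dF$, and let $\pi$ be any prediction. Jensen's inequality under $\mathrm{do}(X=x)$ gives $\|\Psi(\pi_x)-\Psi(\pi^*_x)\|^2\le W_A(\pi)$ for all $x\in A$. Under any $P\in\cP_A$, therefore,
\[
 \E\|\Psi(\pi^*_X)-\psi(Y)\|^2\le2\E\|\Psi(\pi^*_X)-\Psi(\pi_X)\|^2+2\E\|\Psi(\pi_X)-\psi(Y)\|^2\le4W_A(\pi).
\]
Take the supremum over $P$ and the infimum over $\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:kelly}}
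(a) The probability measures on $A$ form a weakly compact set, and the objective is weakly continuous by dominated convergence. So a maximizer exists. Comparing $\nu^*$ with $(1-t)\nu^*+t\delta_x$ gives
\[
 \E\big[t^{-1}\log\{1+t(J_x/J_{\nu^*}-1)\}\big]\le0 .
\]
For $t\le1/2$ the integrand is at least $-2\log2$, and it increases to $J_x/J_{\nu^*}-1$ as $t\downarrow0$. Hence $c(x)\le1$. Since $\int c\,d\nu^*=1$, equality holds $\nu^*$-almost everywhere.

(b) The substitution $y=T_xe$ shows that $p^\dagger_x$ integrates to one. Put $w=-\E\log q(\eps)+\E\log J_{\nu^*}(\eps)$. The realized score of $\pi^\dagger$ is
\[
 -\log q(\eps)+\log J_{\nu^*}(\eps)+\log c(X).
\]
Its expectation is at most $w$ under every law in $\overline\cP_A$, and equals $w$ if $c(X)=1$ almost surely.

For the lower bound, draw $X$ given $\eps=e$ from $J_x(e)\nu^*(dx)/J_{\nu^*}(e)$. Then $X$ has law $c(x)\nu^*(dx)=\nu^*(dx)$. Given $X=x$, the noise has density $qJ_x/J_{\nu^*}$, so the outcome has density $p^\dagger_x$. By Gibbs' inequality, every prediction has risk at least $w$ in this environment.

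(c) By \eqref{eq:log}, the worst case for $\pi^*$ is attained by a measurable choice of $X\in\arg\max_{x\in A}J_x(\eps)$, which exists by continuity and compactness. This gives the formula. If the excess vanishes, then $J_{\nu^*}=\max_xJ_x$ almost surely. By Fubini's theorem, $\nu^*$-almost every point of $A$ then maximizes $J_x(e)$ for $Q$-almost all $e$. Conversely, the point mass at such a point is an optimal $\nu$, and the excess is zero.

If $|A|=N$, the uniform measure $\nu$ satisfies $J_\nu\ge\max_xJ_x/N$, which gives the bound $\log N$. For sharpness, let $Q$ be uniform on $[0,1]$, and split $[0,1]$ into $N$ equal intervals. Let $T_j$ be a primitive of $J_j=a+\phi_j$, where $a>0$ and $\phi_j\colon\R\to[0,1]$ is continuous and vanishes outside the $j$th interval. Jensen's inequality gives $\E\log J_\nu\le\log(a+1/N)$ for every $\nu$. As the $\phi_j$ approach the indicators of the intervals, $\E\log\max_jJ_j\to\log(1+a)$. Letting $a\downarrow0$ shows that the excess can be arbitrarily close to $\log N$. \qed

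\end{document}
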